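\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\boldsymbol{\mathcal{V}}}
\newcommand{\Dg}{\widehat D_\alpha}
\newcommand{\blk}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\title{\textbf{Geometric R\'enyi Divergence of Quantum Channels\\ from a Single Block-Matrix Lemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
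Fang and Fawzi established six properties of the geometric R\'enyi divergence of order $\alpha\in(1,2]$ in finite dimensions: a comparison with the Umegaki and max-relative entropies, a closed form for channels, additivity, a chain rule, sub-additivity under composition, and a semidefinite program at the orders $1+2^{-\ell}$. We derive all six, singular operators included, from one lemma on positive $2\times2$ block matrices, which we prove by expanding a square and examining one eigenvector. The two channels are written with the same Kraus operators and different weights, so that the closed form and the chain rule become two readings of one inequality. The proof quotes no result on operator means, operator convexity or data processing.
\end{abstract}

\section{Introduction}

Many converse theorems in information theory compare a given channel with one that is useless for the task, and measure the difference by a divergence. For quantum channels there are many divergences to choose from. A good choice should be:
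\begin{itemize}
\item \textbf{sharp;} it should improve on the max-relative entropy as an upper estimate of the Umegaki relative entropy.
\item \textbf{additive;} one use of the channels should determine its value on many uses.
\item \textbf{stable under adaptivity;} each use should raise the divergence of the current states by at most the divergence of the channels.
\item \textbf{computable;} it should have an explicit formula that can be optimized efficiently.
\end{itemize}
Fang and Fawzi showed that the geometric R\'enyi divergence of order $\alpha\in(1,2]$ meets these requirements \cite[Theorem~3]{FF21}. Their theorem answered a question on amortized divergences from \cite{WBHK20}, and it underlies their strong converse bounds for quantum, private and classical communication and for magic state generation.

The original proof draws on three bodies of work: the Kubo--Ando theory of operator means \cite{KA80}, data processing and ordering results for other R\'enyi divergences, and the semidefinite representation of matrix means \cite{FS17}. Katariya and Wilde extended the approach to $\alpha<1$ \cite{KW21}. The shortest derivation of the chain rule that we know is due to Berta and Tomamichel \cite[Proposition~3]{BT22}, and it also covers positive maps. It takes a few lines once data processing and Matsumoto's optimal reverse test \cite{Mat18} are granted, but it does not give the closed form or the semidefinite program. More recently, Huang and Wilde obtained the underlying operator inequality from the operator Jensen inequality \cite[Lemma~2.1]{HW26}. Each of these arguments quotes its noncommutative core from elsewhere.

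\subsection{Main contributions}

We prove the whole of \cite[Theorem~3]{FF21}, including that core. The inputs are the spectral theorem, the concavity of the scalar logarithm, and the correspondence between linear maps and Choi matrices. The capacity bounds of \cite{FF21} are applications of the theorem and are not rederived.

\paragraph{The method}
Write a pair of positive operators with the same vectors and nonnegative weights,
\[
\sigma=\sum\nolimits_k v_kv_k^\dagger,\qquad \rho=\sum\nolimits_k t_k\,v_kv_k^\dagger .
\]
The sum $\sum_k t_k^\alpha\|v_k\|^2$ equals $2^{(\alpha-1)\Dg(\rho\|\sigma)}$ if the $v_k$ are linearly independent, and for $\alpha\in(1,2]$ it is an upper bound in any case. A pair of channels can be written in the same way, with Kraus operators in place of vectors. Applying the channels to the states multiplies the weights, which gives the chain rule. An input of full Schmidt rank keeps the vectors independent, which gives the closed form.

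The upper bound comes from the block-matrix lemma (Lemma~\ref{lem:block}). The same lemma verifies the semidefinite program, one constraint at a time. Applied to the vectors $v_k\ox\bar v_k/\|v_k\|$, it also gives the comparison with the Umegaki relative entropy. One short argument thus replaces all the quoted results in Table~\ref{tab}. We never perturb a singular operator or use continuity of the divergence in its arguments.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.1cm}|p{7cm}|p{4.5cm}}
\toprule
Property & Quoted in earlier proofs & Used here\\
\midrule
Comparison with $D$ & Data processing for the Petz divergence, maximality of $\Dg$, and the ordering of R\'enyi divergences \cite{FF21} & Lemma~\ref{lem:block}, through Lemma~\ref{lem:moments}, on two copies of the space\\
\midrule
Closed form, chain rule and their consequences & Transformer inequality for means \cite{FF21,KW21}; operator Jensen inequality \cite{HW26}; data processing and optimal reverse tests \cite{BT22} & Lemma~\ref{lem:block}, through Lemma~\ref{lem:moments}, with products of weights\\
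\midrule
Semidefinite program & Representation of matrix means, based on their monotonicity and composition rules \cite{FS17} & Lemma~\ref{lem:block}, $\ell+1$ times\\
\bottomrule
\end{tabular}
\caption{\small Ingredients of the proofs of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\paragraph{Origin of the ingredients}
The contribution is the reduction of the entire theorem to one elementary step. The individual tools have a history. Weighted families are Matsumoto's reverse tests with pure states, and Lemma~\ref{lem:moments} is a form of the Jensen inequality for powers \cite{Han80} on which his closed formula rests \cite[Theorem~6.1]{Mat18}. Decomposing the input states in this way is the idea of \cite{BT22}. Common Kraus operators are the diagonal form of the Radon--Nikodym theorem for completely positive maps \cite{Arv69,Rag03}, which has recently been used to study means and maximal divergences of such maps \cite{Kia26,Oka26,Jon26}. Lemma~\ref{lem:block} expresses the extremal property of the geometric mean \cite{PW75,And79}, and its last step is the familiar positivity argument for symmetrized products \cite[Section~1.2]{Bha07}. Bisection of the exponent goes back to Pedersen \cite{Ped72} and Uhlmann \cite{Uhl77}. Reaching the relative entropy through two copies of the space follows Uhlmann and Ando \cite{Uhl77,And79}.

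\section{Preliminaries}

All Hilbert spaces are finite-dimensional, $\log$ has base two, and $\|\cdot\|_\infty$ is the operator norm. We write $X\ll Y$ for $\supp X\subseteq\supp Y$. Inverses and logarithms are taken on the support. A sub-normalized state is a positive semidefinite operator of trace at most one. Channels are completely positive and trace preserving, and subchannels are completely positive and trace non-increasing. With $\Phi=\sum_i|i\rangle\ox|i\rangle$, the Choi matrix of $\cN_{A\to B}$ is $J_\cN=(\mathrm{id}\ox\cN)(\Phi\Phi^\dagger)$. It determines $\cN$. Identities on reference systems are usually omitted.

\subsubsection*{Block matrices}
For Hermitian $U,V,W$ we have
\begin{equation}\label{eq:kernel}
\blk UWWV\ge0\quad\Longrightarrow\quad \ker V\subseteq\ker W .
\end{equation}
Indeed, if $Vz=0$, the vector $(0,z)$ has zero expectation and so lies in the kernel of the block matrix. Positivity is also unaffected by exchanging $U$ and $V$.

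\subsubsection*{Quantum divergences}
For a state $\rho$ and a sub-normalized state $\sigma$ with $\rho\ll\sigma$, the Umegaki, max- and Belavkin--Staszewski relative entropies are
\[
D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma),\qquad
D_{\max}(\rho\|\sigma)=\log\min\{t:\rho\le t\sigma\},
\]
\[
\widehat D(\rho\|\sigma)=\tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
\]
Every divergence in this paper is $+\infty$ when $\rho\not\ll\sigma$.

\section{Geometric R\'enyi divergence}

\subsection{Definitions and key properties}

For positive semidefinite $X\ll Y$, regard $T=Y^{-1/2}XY^{-1/2}$ as an operator on $\supp Y$, and put
\begin{equation}\label{eq:P}
P_s(X,Y)=Y^{1/2}\,T^s\,Y^{1/2}\quad(s\ge0),\qquad
P'(X,Y)=X^{1/2}\log(X^{1/2}Y^{-1}X^{1/2})X^{1/2}.
\end{equation}
We use $0^0=1$, so that $P_0=Y$ and $P_1=X$. The operator $P_\alpha(X,Y)$ is the weighted mean denoted $G_{1-\alpha}(X,Y)$ in \cite{FF21}, written in the form that remains valid for singular $X$. For $Z=Y^{-1/2}X^{1/2}$, the singular value decomposition gives $Z\log(Z^\dagger Z)Z^\dagger=T\log T$. Conjugating by $Y^{1/2}$, we get
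\begin{equation}\label{eq:deriv}
P'(X,Y)=Y^{1/2}(T\log T)Y^{1/2}=(\log e)\,\frac{d}{ds}P_s(X,Y)\Big|_{s=1}.
\end{equation}
Note that $\widehat D(\rho\|\sigma)=\tr P'(\rho,\sigma)$.

\begin{definition}[\cite{Mat18,FF21}]
Let $\alpha\in(1,2]$. For a state $\rho$ and a sub-normalized state $\sigma$ with $\rho\ll\sigma$, set
\[
\Dg(\rho\|\sigma)=\frac1{\alpha-1}\log\tr P_\alpha(\rho,\sigma).
\]
For a channel $\cN_{A\to B}$ and a subchannel $\cM_{A\to B}$, set
\[
\Dg(\cN\|\cM)=\sup_\phi\Dg\big(\cN(\phi\phi^\dagger)\,\big\|\,\cM(\phi\phi^\dagger)\big),
\]
where $\phi$ ranges over unit vectors on $RA$ with $R\cong A$. The quantity $\widehat D(\cN\|\cM)$ is defined likewise.
\end{definition}

\begin{theorem}[Fang and Fawzi {\cite[Theorem~3]{FF21}}]\label{thm:main}
Let $\alpha\in(1,2]$. Let $\rho$ be a state, $\sigma$ a sub-normalized state, $\cN,\cN_1,\cN_2$ channels and $\cM,\cM_1,\cM_2$ subchannels, on matching finite-dimensional systems.
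\begin{enumerate}
\item (Comparison with $D$ and $D_{\max}$): If $\rho\ll\sigma$, then $D(\rho\|\sigma)\le\Dg(\rho\|\sigma)\le D_{\max}(\rho\|\sigma)$.
\item (Closed form): If $J_\cN\ll J_\cM$, then
\[
\Dg(\cN\|\cM)=\frac1{\alpha-1}\log\big\|\tr_BP_\alpha(J_\cN,J_\cM)\big\|_\infty,\qquad
\widehat D(\cN\|\cM)=\big\|\tr_BP'(J_\cN,J_\cM)\big\|_\infty .
\]
Otherwise both divergences are $+\infty$.
\item (Additivity): $\Dg(\cN_1\ox\cN_2\|\cM_1\ox\cM_2)=\Dg(\cN_1\|\cM_1)+\Dg(\cN_2\|\cM_2)$.
\item (Chain rule): For any reference system $R$,
\[
\Dg\big(\cN_{A\to B}(\rho_{RA})\,\|\,\cM_{A\to B}(\sigma_{RA})\big)\le\Dg(\rho_{RA}\|\sigma_{RA})+\Dg(\cN\|\cM).
\]
\item (Sub-additivity): $\Dg(\cN_2\circ\cN_1\|\cM_2\circ\cM_1)\le\Dg(\cN_1\|\cM_1)+\Dg(\cN_2\|\cM_2)$.
\item (Semidefinite representation): Let $\alpha=1+2^{-\ell}$ with an integer $\ell\ge0$, and let $\cV$ be a set of subchannels described by semidefinite conditions. Then $\inf_{\cM\in\cV}\Dg(\cN\|\cM)=2^\ell\log\inf y$. The last infimum is over $\cM\in\cV$, real $y$ and Hermitian $M,N_0,\dots,N_\ell$ such that
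\begin{equation}\label{eq:sdp}
N_0=J_\cM,\quad
\blk{J_\cN}{N_i}{N_i}{N_{i-1}}\ge0\ \ (1\le i\le\ell),\quad
\blk M{J_\cN}{J_\cN}{N_\ell}\ge0,\quad
\tr_BM\le y\one_A .
\end{equation}
One infimum is attained exactly when the other is.
\end{enumerate}
\end{theorem}

\begin{remark}
The channel divergence is written as a maximum in \cite{FF21}. It has to be read as a supremum, as in \cite{HW26}. Remark~\ref{rem:sup} gives qubit channels for which it is not attained.
\end{remark}

\subsection{Detailed proofs}

A \emph{family} is a finite list of pairs $(t_k,v_k)$, with $t_k\ge0$ a number and $v_k$ a vector. Its \emph{moments} are
\[
F_s=\sum\nolimits_kt_k^s\,v_kv_k^\dagger\qquad(s\ge0).
\]
The family \emph{represents} $(X,Y)$ if $F_1=X$ and $F_0=Y$, which forces $X\ll Y$. It is \emph{independent} if the $v_k$ are linearly independent. For $0\le a<b$ and $c=(a+b)/2$, every family satisfies
\begin{equation}\label{eq:gram}
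\blk{F_a}{F_c}{F_c}{F_b}=\sum_k\begin{pmatrix}t_k^{a/2}v_k\\t_k^{b/2}v_k\end{pmatrix}\begin{pmatrix}t_k^{a/2}v_k\\t_k^{b/2}v_k\end{pmatrix}^{\!\dagger}\ge0 .
\end{equation}
Appendix~\ref{app} proves the facts about moments that we need. Every pair $X\ll Y$ has an independent representing family, and any such family has $F_s=P_s(X,Y)$ (Lemma~\ref{lem:normal}). An arbitrary representing family has $F_\alpha\ge P_\alpha(X,Y)$ for $1<\alpha\le2$. For $0\le s\le1$, the bounds $F_0\le Y$ and $F_1\le X$ already give $F_s\le P_s(X,Y)$ (Lemma~\ref{lem:moments}).

\begin{lemma}[Comparison with $D$ and $D_{\max}$]\label{lem:comparison}
Item 1 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Restrict to $\supp\sigma$, and let $(t_k,v_k)$ be an independent family representing $(\rho,\sigma)$. The numbers $p_k=t_k\|v_k\|^2$ sum to one, and $\tr P_\alpha(\rho,\sigma)=\sum_kp_kt_k^{\alpha-1}$. By concavity of the logarithm,
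\[
\sum\nolimits_kp_k\log t_k\ \le\ \Dg(\rho\|\sigma)\ \le\ \log\max\nolimits_kt_k=D_{\max}(\rho\|\sigma).
\]
The equality holds because the $t_k$ are the eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$.

It remains to show that $D(\rho\|\sigma)\le\sum_kp_k\log t_k$, an inequality due to Hiai and Petz \cite{HP91}. Let a bar denote entrywise conjugation, and consider the family $(t_k,w_k)$ with $w_k=v_k\ox\bar v_k/\|v_k\|$. Since $w_kw_k^\dagger\le\one\ox\bar v_k\bar v_k^\dagger$ and $w_kw_k^\dagger\le v_kv_k^\dagger\ox\one$, its moments obey $F_0\le\one\ox\bar\sigma$ and $F_1\le\rho\ox\one$. Lemma~\ref{lem:moments} gives
\[
F_s\le P_s(\rho\ox\one,\one\ox\bar\sigma)=\rho^s\ox\bar\sigma^{1-s}\qquad(0<s\le1).
\]
Taking the expectation in $\Phi$ and using $\Phi^\dagger w_k=\|v_k\|$, we find
\[
\sum\nolimits_kt_k^s\|v_k\|^2\le\tr\rho^s\sigma^{1-s}.
\]
Both sides equal one at $s=1$, so their left derivatives there satisfy the reverse inequality. This says $\sum_kp_k\ln t_k\ge\tr\rho(\ln\rho-\ln\sigma)$.
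\end{proof}

We turn to channels. Suppose $J_\cN\ll J_\cM$, and choose an independent family representing $(J_\cN,J_\cM)$. Its vectors can be written as $(\one\ox K_i)\Phi$ with linearly independent operators $K_i:A\to B$. Comparing Choi matrices gives
\begin{equation}\label{eq:kraus}
\cM=\sum\nolimits_iK_i(\cdot)K_i^\dagger,\qquad \cN=\sum\nolimits_it_i\,K_i(\cdot)K_i^\dagger .
\end{equation}
The partial trace over $B$ of $(\one\ox K)\Phi\Phi^\dagger(\one\ox K)^\dagger$ is $(K^\dagger K)^{\mathsf T}$. Hence
\begin{equation}\label{eq:H}
H_s:=\sum\nolimits_it_i^s\,K_i^\dagger K_i=\big[\tr_BP_s(J_\cN,J_\cM)\big]^{\mathsf T},\qquad H_1=\one,\quad H_0\le\one .
\end{equation}

\begin{lemma}[Output bound]\label{lem:output}
Let $J_\cN\ll J_\cM$, $\rho_{RA}\ll\sigma_{RA}$ and $\alpha\in(1,2]$. Then $\cN(\rho)\ll\cM(\sigma)$ and
\begin{equation}\label{eq:output}
\tr P_\alpha\big(\cN(\rho),\cM(\sigma)\big)\le\tr\big[H_\alpha\,P_\alpha(\rho,\sigma)\big].
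\end{equation}
Equality holds if $\rho=\sigma=\phi\phi^\dagger$ and $\phi$ has Schmidt rank $\dim A$.
\end{lemma}
\begin{proof}
Let $(r_j,u_j)$ be an independent family representing $(\rho,\sigma)$. By \eqref{eq:kraus}, the family $(t_ir_j,K_iu_j)$ represents $(\cN(\rho),\cM(\sigma))$. By Lemma~\ref{lem:moments}, the left side of \eqref{eq:output} is at most
\[
\sum\nolimits_{i,j}t_i^\alpha r_j^\alpha\|K_iu_j\|^2=\sum\nolimits_jr_j^\alpha\,u_j^\dagger H_\alpha u_j=\tr\big[H_\alpha P_\alpha(\rho,\sigma)\big].
\]
For $\rho=\sigma=\phi\phi^\dagger$ the output family is $(t_i,K_i\phi)$. If $\phi$ has Schmidt rank $\dim A$, then $(\one\ox K)\phi=0$ only for $K=0$. The output family is then independent, and Lemma~\ref{lem:normal} gives equality.
\end{proof}

\begin{lemma}[Closed form]\label{lem:closed}
Item 2 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
If $J_\cN\not\ll J_\cM$, the maximally entangled input makes both divergences infinite. Otherwise Lemma~\ref{lem:output} gives
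\begin{equation}\label{eq:pure}
\tr P_\alpha\big(\cN(\phi\phi^\dagger),\cM(\phi\phi^\dagger)\big)\le\phi^\dagger H_\alpha\phi
\end{equation}
for all unit vectors $\phi$, with equality on the dense set of vectors of full Schmidt rank. The right side is continuous in $\phi$, so the supremum of the left side is $\|H_\alpha\|_\infty$. By \eqref{eq:H}, this is the first formula.

Both sides of \eqref{eq:pure} equal one at $\alpha=1$. Taking right derivatives there and using \eqref{eq:deriv}, we get
\[
\widehat D\big(\cN(\phi\phi^\dagger)\|\cM(\phi\phi^\dagger)\big)\le\phi^\dagger H'\phi,\qquad
H':=\sum\nolimits_i(t_i\log t_i)K_i^\dagger K_i=\big[\tr_BP'(J_\cN,J_\cM)\big]^{\mathsf T},
\]
with equality on the same dense set. Thus $\widehat D(\cN\|\cM)$ is the largest eigenvalue of $H'$. This equals $\|H'\|_\infty$, because $t\ln t\ge t-1$ gives $H'\ge(\log e)(H_1-H_0)\ge0$.
\end{proof}

\begin{lemma}[Additivity, chain rule and sub-additivity]
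Items 3, 4 and 5 of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
For Item 3, the supports of $J_{\cN_1}$ and $J_{\cN_2}$ are nonzero, so the product pair satisfies the support condition exactly when both factors do. In that case \eqref{eq:P} shows that $P_\alpha$ factorizes. Its partial trace and the operator norm then factorize too, and Lemma~\ref{lem:closed} applies.

For Item 4, we may assume that both terms on the right are finite. Bound the right side of \eqref{eq:output} by $\|H_\alpha\|_\infty\tr P_\alpha(\rho,\sigma)$, take logarithms, and use Lemma~\ref{lem:closed}.

For Item 5, apply Item 4 to $\cN_2,\cM_2$ with $\rho=\cN_1(\phi\phi^\dagger)$ and $\sigma=\cM_1(\phi\phi^\dagger)$, and take the supremum over $\phi$.
\end{proof}

\begin{lemma}[Semidefinite representation]
Item 6 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Fix $\cM\in\cV$. If \eqref{eq:sdp} is feasible, then \eqref{eq:kernel} gives $\ker J_\cM=\ker N_0\subseteq\dots\subseteq\ker N_\ell\subseteq\ker J_\cN$. So the program is infeasible when $\Dg(\cN\|\cM)=+\infty$.

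Now let $J_\cN\ll J_\cM$, and write $P_s=P_s(J_\cN,J_\cM)$ and $s_i=1-2^{-i}$. Then $s_i$ is the midpoint of $s_{i-1}$ and $1$, while $1$ is the midpoint of $s_\ell$ and $\alpha$. At any feasible point we have $N_0=P_{s_0}$ and $J_\cN=P_1$. Lemma~\ref{lem:block}(i) gives $N_i\le P_{s_i}$ for $i=1,\dots,\ell$ in turn, and Lemma~\ref{lem:block}(ii) then gives $M\ge P_\alpha$. Hence $y\ge\|\tr_BP_\alpha\|_\infty$.

Conversely, $N_i=P_{s_i}$, $M=P_\alpha$ and $y=\|\tr_BP_\alpha\|_\infty$ are feasible, by \eqref{eq:gram} for an independent representing family. By Lemma~\ref{lem:closed}, the least feasible $y$ therefore satisfies $2^\ell\log y=\Dg(\cN\|\cM)$. Optimizing over $\cV$ finishes the proof of this item and of the theorem.
\end{proof}

\begin{remark}\label{rem:sup}
In \eqref{eq:kraus}, take $K_{1,2}=\frac1{\sqrt2}|0\rangle\langle0|\pm\frac12|1\rangle\langle1|$ and $K_3=\frac1{\sqrt2}|0\rangle\langle1|$, with weights $(t_1,t_2,t_3)=(\frac32,\frac12,1)$. Both maps are channels, and $H_\alpha=\operatorname{diag}\big(h,\frac{h+1}2\big)$ with $h=\frac12\big[(\frac32)^\alpha+(\frac12)^\alpha\big]>1$. By \eqref{eq:pure}, an optimal input would have marginal $|0\rangle\langle0|$ on $A$. The two channels agree on such inputs, so the supremum is not attained.
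\end{remark}

\section{Conclusions}

The six properties in Theorem~\ref{thm:main} rest on one relation between an operator curve at two exponents and at their midpoint. The constraints of the semidefinite program are instances of this relation, and so are the moment matrices of any family. This explains why one lemma settles both the optimization problem and the entropy inequalities. It also accounts for the range of orders in the proof: the exponent $\alpha>1$ is reached by reflecting $2-\alpha$ about $1$, and the reflected exponent must lie in $[0,1]$.

The argument is specific to power functions and their derivative at order one. It does not treat general maximal $f$-divergences or infinite-dimensional systems, for which we refer to \cite{Mat18,Oka26}.

\appendix
\section{Technical Lemmas}\label{app}

Throughout this appendix $X\ll Y$ are positive semidefinite, $T=Y^{-1/2}XY^{-1/2}$ acts on $\supp Y$, and $P_s=P_s(X,Y)$. Apart from definitions, we use only \eqref{eq:kernel} and \eqref{eq:gram}.

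\begin{lemma}[Independent families]\label{lem:normal}
The pair $(X,Y)$ is represented by an independent family. For every such family, the weights $t_k$ are the eigenvalues of $T$, and $F_s=P_s$ for all $s\ge0$.
\end{lemma}
\begin{proof}
For existence, take an orthonormal eigenbasis $(e_k)$ of $T$ with eigenvalues $t_k$, and put $v_k=Y^{1/2}e_k$. Conversely, the vectors of an independent representing family form a basis of $\supp Y$. The square matrix $E$ with columns $e_k=Y^{-1/2}v_k$ satisfies $EE^\dagger=\one$, so the $e_k$ are orthonormal. Then $T=\sum_kt_ke_ke_k^\dagger$ is a spectral decomposition, and $Y^{1/2}T^sY^{1/2}=F_s$.
\end{proof}

\begin{lemma}[Block-matrix lemma]\label{lem:block}
Let $0\le a<b$ and $c=(a+b)/2$. Let $U,V,W$ be Hermitian with
\[
\blk UWWV\ge0\qquad\text{and}\qquad U\le P_a .
\]
\begin{enumerate}
\item[(i)] If $V\le P_b$, then $W\le P_c$.
\item[(ii)] If $W=P_c$, then $V\ge P_b$.
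\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=(b-a)/2$ and $L=Y^{1/2}T^\delta Y^{-1/2}$, so that $LP_s=P_sL^\dagger=P_{s+\delta}$. Then
\begin{equation}\label{eq:square}
0\le\begin{pmatrix}L&-\one\end{pmatrix}\blk UWWV\begin{pmatrix}L^\dagger\\-\one\end{pmatrix}\le P_b+V-LW-WL^\dagger .
\end{equation}
For $W=P_c$ the right side is $V-P_b$, which proves (ii).

In (i), the blocks $U$ and $V$ are supported on $\supp Y$, and so is $W$ by \eqref{eq:kernel}. Restricting to this space and conjugating by $Y^{-1/2}$, we may assume $Y=\one$, $P_s=T^s$ and $L=T^\delta$. With $\Delta=T^c-W$, inequality \eqref{eq:square} and $V\le T^b$ give
\[
T^\delta\Delta+\Delta T^\delta\ge0 .
\]
Suppose $\Delta z=\mu z$ with $\mu<0$ and $z\ne0$. Then $2\mu\,z^\dagger T^\delta z\ge0$, so $Tz=0$. As $0\le V\le T^b$, we get $Vz=0$, and \eqref{eq:kernel} gives $Wz=0$. Hence $\Delta z=0$, a contradiction. Thus $\Delta\ge0$.
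\end{proof}

\begin{lemma}[Comparison of moments]\label{lem:moments}
If a family satisfies $F_0\le Y$ and $F_1\le X$, then $F_s\le P_s$ for all $s\in[0,1]$. If moreover $F_1=X$, then $F_\alpha\ge P_\alpha$ for all $\alpha\in(1,2]$.
\end{lemma}
\begin{proof}
The set of $s\in[0,1]$ with $F_s\le P_s$ contains $0$ and $1$. It is closed under midpoints, by \eqref{eq:gram} and Lemma~\ref{lem:block}(i). It therefore contains every dyadic rational in $[0,1]$. Since $F_s$ and $P_s$ are continuous for $s>0$, it is all of $[0,1]$. The second claim follows from \eqref{eq:gram} and Lemma~\ref{lem:block}(ii) with $(a,c,b)=(2-\alpha,1,\alpha)$.
\end{proof}

\end{document}
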